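\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\def\s{\sigma}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\e{\varepsilon}
\def\K{\mathcal{K}}
\def\A{\mathcal{A}}
\def\N{\mathcal{N}}
\def\ii{\mathrm{i}}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem*{tame}{Tameness assumption}

\begin{document}

\title{Dwell-time stability of singularly perturbed impulsive linear switched systems beyond Hurwitz fast dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider singularly perturbed impulsive linear switched systems with a fixed positive dwell time, whose fast matrices need not be Hurwitz or even invertible. The set of modes is the union of a compact semialgebraic set, on which no spectral condition is imposed, and a compact set on which the fast matrices are Hurwitz. This includes every finite set of modes. We prove that, as the perturbation parameter $\e$ tends to zero, the maximal Lyapunov exponent grows like a rational power of $1/\e$, grows like $|\log\e|$, or converges to the exponent of a single-scale reduced model. Two examples show that the limit can fail to exist for a general compact set of modes and, without dwell time, for two modes with Hurwitz fast matrices.
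\end{abstract}

\section{Introduction}

This paper deals with the linear systems in $\R^d$
\[
\Sigma^\e_\tau:\quad\left\{\begin{aligned}
\mathcal D^\e_k\dot X(t)&=\Lambda_kX(t),&& t\in[t_k,t_{k+1}),\\
X(t_{k+1})&=R_kX(t_{k+1}^-),&& t_{k+1}-t_k\ge\tau,
\end{aligned}\right.
\]
in which $\mathcal D_k^\e$ is diagonal with entries $1$ or $\e$, and the pairs $(\Lambda_k,R_k)$ range over a compact set. A variable can thus be slow on one interval and fast on the next. We ask how the maximal Lyapunov exponent $\lambda(\Sigma^\e_\tau)$ behaves as $\e\searrow0$.

Ben Rejeb, Mor\u{a}rescu, Girard and Daafouz \cite{BMGD} introduced these systems in connection with steel rolling and gave dwell times that ensure stability. The work closest to ours is that of Haidar, Chitour, Daafouz, Mason and Sigalotti \cite{HCDMS}. Its standing hypothesis, the \emph{$D$-Hurwitz assumption}, is that the matrix $D$ governing the fast variables is Hurwitz in every mode. For $\tau>0$, its two main theorems combine into the identity
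\begin{equation}\label{old}
\lim_{\e\searrow0}\lambda(\Sigma^\e_\tau)=\lambda(\bar\Sigma_\tau),
\end{equation}
where $\bar\Sigma_\tau$ is the Tikhonov reduced system \cite[Corollary~1]{HCDMS}. For $\tau=0$ and under further hypotheses, they bound the lower and upper limits of the exponent. Earlier bounds, for systems without jumps and with exponentially stable switched fast dynamics, appear in \cite{CHMS}, where the marginal case is set aside. Planar systems are analyzed in \cite{ESD}. For multi-scale expansions of a single linear system, see \cite{CWSC}.

When $D$ has eigenvalues on the imaginary axis, the reduction behind \eqref{old} breaks down. The system $\bar\Sigma_\tau$ may be undefined, and the flow of a mode at a fixed time may oscillate with $\e$ or be unbounded. Our aim is to describe the exponent in this situation too. We allow any compact semialgebraic set of modes, such as a finite set or a polytope, with no condition on $D$. Any compact set of modes satisfying the $D$-Hurwitz assumption may be added to it. For $\tau>0$ we prove that exactly one of the behaviors
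\begin{equation}\label{new}
\lambda(\Sigma^\e_\tau)\sim c\,\e^{-q},\qquad
\lambda(\Sigma^\e_\tau)\sim\frac r\tau|\log\e|,\qquad
\lambda(\Sigma^\e_\tau)\to\bar\lambda_\tau\in\R
\end{equation}
occurs, where $c>0$ and $q,r$ are positive rationals. Which one occurs does not depend on $\tau$. In the last case $\bar\lambda_\tau$ is the exponent of a reduced model, obtained after an $\e$-dependent change of coordinates common to all modes. Under the $D$-Hurwitz assumption we recover \eqref{old}.

We also show that neither the condition on the set of modes nor the dwell time can simply be dropped. In particular, for $\tau=0$ there is a system with two modes that satisfies the $D$-Hurwitz assumption and changes from stable to unstable infinitely often as $\e\searrow0$.

The proof has to compare fast oscillations at different values of $\e$, although these oscillations are not semialgebraic. We use two facts for this. First, the size of a matrix exponential in any seminorm is controlled by finitely many matrices that depend semialgebraically on the generator. Second, weighted time averages of polynomials in the flow are semialgebraic.

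Several ingredients are borrowed. The description of the system by weighted products comes from \cite{CDHMS,HCDMS}. We use Bochi's inequality \cite{Bochi,Breuillard}, the Takenaka--Malmquist basis \cite{Walsh}, and an inequality of Tur\'an type \cite{Turan}. Logarithmic blow-up of Lyapunov exponents is known for random products in meromorphic families \cite{DF}, and images of semialgebraic sets in tori are studied in \cite{PS}. These last two works are related in spirit, but we do not use their results.

Section~\ref{sec:prob} fixes the setting and Section~\ref{sec:main} states the two theorems. Section~\ref{sec:flows} collects estimates for individual modes, and the theorems are proved in Sections~\ref{sec:p1} and~\ref{sec:p2}. Section~\ref{sec:app} makes the reduced model explicit for finitely many modes and treats two examples. Four technical lemmas are proved in the Appendix.

\subsection{Notation}

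We write $\|X\|$, $\rho(X)$ and $\alpha(X)$ for the Euclidean operator norm, the spectral radius and the spectral abscissa of $X\in M_d(\C)$. For $Q\in\mathrm{GL}(d,\R)$ we put $\|X\|_Q=\|QXQ^{-1}\|$. The norm of a set of matrices is the supremum of the norms of its elements.

Statements involving $\e$ are understood for $\e>0$ small enough. The letter $K$ stands for positive constants, independent of $\e$ and of the mode, which may change from line to line, and $K_d$ for constants that depend only on $d$. We write $f\asymp g$ if $K^{-1}g\le f\le Kg$. Schur triangularization gives the standard bound
\begin{equation}\label{schur}
\|e^{tG}\|\le K_d(1+t\|G\|)^{d-1}e^{\alpha(G)t},\qquad G\in M_d(\C),\ t\ge0 .
\end{equation}

A set is \emph{semialgebraic} if it is a finite union of sets defined by finitely many real polynomial equations and inequalities. A map is semialgebraic if its graph is. We identify $\C$ with $\R^2$ and use the following facts \cite{BCR,vdD}.
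\begin{itemize}
\item Sets and functions defined from semialgebraic data by quantifiers, suprema and infima are semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic selection.
\item A semialgebraic subset of $(0,\infty)$ accumulating at $0$ contains an interval $(0,\e_0)$.
\item A semialgebraic function of $\e>0$ is, near $0$, a meromorphic function of $\e^{1/p}$ for some integer $p\ge1$.
\item A semialgebraic function satisfies a nontrivial polynomial equation and is continuous outside the zero set of a nonzero polynomial.
\end{itemize}

\section{Problem formulation and main assumption}\label{sec:prob}

\subsection{The singularly perturbed system}

We adopt the formulation of \cite{HCDMS}. Let $d\ge2$ and let $\K$ be a nonempty compact subset of $\{1,\dots,d-1\}\times\mathrm{GL}(d,\R)\times M_d(\R)\times M_d(\R)$. With a mode $\s=(\ell,P,\Lambda,R)\in\K$ we associate
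\[
G^\e_\s=P^{-1}\diag(I_\ell,\e^{-1}I_{d-\ell})\Lambda,\qquad R_\s=R,\qquad
\begin{pmatrix}A&B\\C&D\end{pmatrix}=\Lambda P^{-1},
\]
where $A$ has size $\ell\times\ell$. Note that $\|G^\e_\s\|\le K/\e$.

A signal with dwell time $\tau\ge0$ consists of times $0=t_0<t_1<\cdots$ with $t_{k+1}-t_k\ge\tau$, and of modes $\s_k\in\K$. The times either tend to infinity or are finite in number, in which case the last mode is kept forever. Consecutive modes may coincide. The system is
\[
\Sigma^\e_{\K,\tau}:\qquad \dot X=G^\e_{\s_k}X\ \text{ on }[t_k,t_{k+1}),\qquad X(t_{k+1})=R_{\s_k}X(t_{k+1}^-).
\]
If $\Phi(t)$ denotes the flow of a signal, the maximal Lyapunov exponent is
\[
\lambda(\Sigma^\e_{\K,\tau})=\limsup_{t\to\infty}\frac1t\sup_{\text{signals}}\log\|\Phi(t)\|.
\]
The system is \emph{exponentially stable} (ES) with rate $\delta>0$ if $e^{\delta t}\|\Phi(t)\|$ is bounded over all $t\ge0$ and all signals. It is \emph{exponentially unstable} (EU) if some trajectory satisfies $|X(t)|\ge ce^{\delta t}$ for all $t\ge0$, with $c,\delta>0$.

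\subsection{Products of matrices}

The joint spectral radius of a nonempty bounded set $\A\subset M_d(\R)$ is $\varrho(\A)=\lim_k\|\A^k\|^{1/k}$, where $\A^k$ is the set of products of $k$ elements of $\A$. By a result of Rota and Strang, $\varrho(\A)$ is the infimum, over all norms on $\R^d$, of the induced operator norm of $\A$ (see \cite[Lemma~2]{Breuillard}). We also need the Berger--Wang formula \cite{BW} and Bochi's inequality \cite{Bochi}, the latter with the constants of \cite[Theorem~5]{Breuillard}:
\begin{align}
\varrho(\A)&=\sup_{k\ge1}\ \sup_{X\in\A^k}\rho(X)^{1/k},\label{BW}\\
\varrho(\A)&\le2^8d^5\max_{1\le k\le2d^3}\ \sup_{X\in\A^k}\rho(X)^{1/k}.\label{bochi}
\end{align}
The next lemma, a standard consequence of John's theorem, is proved in the Appendix.

\begin{lemma}\label{lem:john}
If $\|\A\|\le L$ with $L\ge1$, there is $Q\in\mathrm{GL}(d,\R)$ such that $\|Q\|\|Q^{-1}\|\le L^{d-1}$ and $\|\A\|_Q\le d^{3/2}(1+\varrho(\A))$.
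\end{lemma}

For $\N\subset M_d(\R)\times(0,\infty)$ let
\[
\beta(\N)=\sup\left\{\frac{\log\rho(N_k\cdots N_1)}{t_1+\dots+t_k}\ \Big|\ k\ge1,\ (N_i,t_i)\in\N\right\},
\]
with $\log0=-\infty$. Put
\[
a(\e)=\max_{\s\in\K}\alpha(G^\e_\s),\qquad
\N^\e_\tau=\{(R_\s e^{tG^\e_\s},t)\mid\s\in\K,\ t\ge\tau\}.
\]
The following lemma is a special case of \cite[Theorem~1 and Corollary~1]{CDHMS}. We include the short argument.

\begin{lemma}\label{lem:formula}
For $\tau>0$ one has $\lambda(\Sigma^\e_{\K,\tau})=\max\{a(\e),\beta(\N^\e_\tau)\}$. If this number is positive, the system is EU. If it is negative, the system is ES with every rate $\delta<-\lambda(\Sigma^\e_{\K,\tau})$.
\end{lemma}

\begin{proof}
Constant and periodic signals give the inequality $\ge$. They also give an exponentially growing trajectory when the maximum is positive. Let $b$ exceed the maximum. The set $\{e^{-bt}N\mid(N,t)\in\N^\e_\tau\}$ is bounded by \eqref{schur}. Its joint spectral radius is less than $1$, by \eqref{BW} and because $\tau>0$. Its products are therefore bounded. Applying \eqref{schur} to the last interval, we see that $e^{-bt}\|\Phi(t)\|$ is bounded over all $t$ and all signals.
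\end{proof}

\subsection{Main assumption}

\begin{tame}
One has $\K=\K_S\cup\K_H$, where $\K_S$ is compact and semialgebraic, $\K_H$ is compact, and $D$ is Hurwitz for every mode in $\K_H$. Either set may be empty.
\end{tame}

The $D$-Hurwitz assumption is the case $\K_S=\emptyset$. On $\K_S$ the spectrum and the Jordan structure of $D$ are arbitrary, and they may vary with the mode.

\section{Reduced model and statement of the main results}\label{sec:main}

\subsection{The reduced model}

For $0<t_1<t_2$ set
\[
\A^\e[t_1,t_2]=\{R_\s e^{tG^\e_\s}\mid\s\in\K,\ t_1\le t\le t_2\}.
\]
These matrices may be unbounded as $\e\searrow0$ even when the exponent stays bounded. We therefore change coordinates before passing to the limit.

\begin{definition}
A \emph{normalizing family} is a semialgebraic map $Q:(0,\e_0)\to\mathrm{GL}(d,\R)$ such that $\|\A^\e[1,2]\|_{Q(\e)}$ is bounded as $\e\searrow0$. Given such a family, put
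\[
N^\e_\s(t)=Q(\e)R_\s e^{tG^\e_\s}Q(\e)^{-1}.
\]
The \emph{reduced model} $\bar\N$ is the set of all $(N,t)\in M_d(\R)\times(0,\infty)$ that are limits of sequences $(N^{\e_k}_{\s_k}(t_k),t_k)$ with $\e_k\to0$ and $\s_k\in\K$. We write $\bar\N_\tau=\{(N,t)\in\bar\N\mid t\ge\tau\}$.
\end{definition}

The set $\bar\N_\tau$ does not involve $\e$. It defines a weighted discrete-time system in the sense of \cite{CDHMS}, in which the transition $x\mapsto Nx$ takes time $t$.

\subsection{Main results}

\begin{theorem}\label{thm:main}
Under the tameness assumption, exactly one of the following cases occurs.
\begin{enumerate}
\item There are $c>0$ and a rational $q\in(0,1]$ such that $a(\e)\sim c\,\e^{-q}$. For every $\tau>0$,
\[
\lambda(\Sigma^\e_{\K,\tau})=a(\e)+O(|\log\e|).
\]
\item The function $a(\e)$ has a finite limit, and $\varrho(\A^\e[1,2])\asymp\e^{-r}$ for a rational $r>0$. For every $\tau>0$,
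\[
\lambda(\Sigma^\e_{\K,\tau})=\frac r\tau|\log\e|+O(\log|\log\e|).
\]
\item The function $a(\e)$ has a finite limit $a_0$, and $\varrho(\A^\e[1,2])$ is bounded. Normalizing families exist. For each of them and every $\tau>0$,
\begin{equation}\label{limit}
\lim_{\e\searrow0}\lambda(\Sigma^\e_{\K,\tau})=\bar\lambda_\tau:=\max\{a_0,\beta(\bar\N_\tau)\}\in\R .
\end{equation}
\end{enumerate}
\end{theorem}

By \eqref{bochi}, products of at most $2d^3$ factors suffice to distinguish case~2 from case~3 and to find $r$. Set $\bar\lambda_\tau=+\infty$ in cases~1 and~2. Lemma~\ref{lem:formula} and the monotonicity of the exponent in $\tau$ give the following criterion.

\begin{corollary}
Let the tameness assumption hold and let $\tau>0$. There is a rate $\delta>0$ with which $\Sigma^\e_{\K,\tau}$ is ES for all small $\e$ if and only if $\bar\lambda_\tau<0$ (the overshoot may depend on $\e$). If $\bar\lambda_\tau>0$, then $\Sigma^\e_{\K,\tau}$ is EU for all small $\e$. Without dwell time,
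\[
\liminf_{\e\searrow0}\lambda(\Sigma^\e_{\K,0})\ge\sup_{\tau>0}\bar\lambda_\tau .
\]
\end{corollary}

\begin{remark}
Under the $D$-Hurwitz assumption, Lemma~\ref{lem:hur} below shows that case~3 holds and that $Q\equiv I_d$ is normalizing. With the notation of that lemma, $a_0=\max_\s\alpha(M_\s)$ and $\bar\N_\tau$ consists of the pairs $(R_\s T_\s^{-1}\diag(e^{tM_\s},0)T_\s,t)$ with $t\ge\tau$. By \cite[Lemma~4]{HCDMS} we then have $\bar\lambda_\tau=\lambda(\bar\Sigma_\tau)$, so \eqref{limit} becomes \eqref{old}.
\end{remark}

The second theorem concerns the two hypotheses, tameness and $\tau>0$. Let
\[
m(\e)=\max_{k=0,1,2,\dots}\left(\frac{2^{-k}}{\sqrt\e}-\frac{4^{-k}}{\e}\right).
\]
For small $\e$, one of the numbers $2^{-k}/\sqrt\e$ lies in $[\frac13,\frac23]$, so $\frac29\le m(\e)\le\frac14$. The value $\frac14$ is taken at $\e=4^{-j}$ and the value $\frac29$ at $\e=\frac9{16}4^{-j}$, for all integers $j\ge1$. Thus $m$ has no limit at $0$.

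\begin{theorem}\label{thm:sharp}
\begin{enumerate}
\item For $d=3$ there is a countable compact set $\K$, with $D$ Hurwitz in all modes but one, such that $\lambda(\Sigma^\e_{\K,\tau})=m(\e)$ for every $\tau>0$ and all small $\e$.
\item For $d=6$ there is a set $\K$ of two modes, with $D=-I_4$ and with bounded products of jump matrices, such that $\lambda(\Sigma^\e_{\K,0})=m(\e)-\frac6{25}$ for all small $\e$. This system is ES along one sequence $\e\to0$ and EU along another.
\end{enumerate}
\end{theorem}

\section{Flows of the individual modes}\label{sec:flows}

Here and in Section~\ref{sec:p1} the tameness assumption is in force. The first lemma is classical perturbation theory \cite[Chapter~II]{Kato}.

\begin{lemma}\label{lem:hur}
For $\s\in\K_H$ put $M_\s=A-BD^{-1}C$ and $T_\s=\left(\begin{smallmatrix}I&0\\D^{-1}C&I\end{smallmatrix}\right)P$. There are $\e_0,\delta>0$ and matrices $H_\s(\e),\Pi_\s(\e)$, continuous on $\K_H\times\{\e\in\C\mid|\e|\le\e_0\}$, holomorphic in $\e$ and real for real $\e$, such that
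\begin{equation}\label{hur}
\|e^{tG^\e_\s}-e^{tH_\s(\e)}\Pi_\s(\e)\|\le Ke^{-\delta t/\e},\qquad t\ge0,\ 0<\e\le\e_0,
\end{equation}
and $e^{tH_\s(0)}\Pi_\s(0)=T_\s^{-1}\diag(e^{tM_\s},0)T_\s$. Moreover $\alpha(G^\e_\s)\to\alpha(M_\s)$ uniformly on $\K_H$.
\end{lemma}

\begin{proof}
Write $\e G^\e_\s=F+\e S$, so that $T_\s FT_\s^{-1}=\diag(0,D)$. Choose $\delta$ with $\alpha(D)\le-2\delta$ on $\K_H$. Let $\Pi_\s(\e)$ be the Riesz projection of $F+\e S$ for the circle $|z|=\delta$. Since $F\Pi_\s(0)=\Pi_\s(0)F=0$, the matrix
\[
H_\s(\e)=\e^{-1}\Pi_\s(\e)(F+\e S)\Pi_\s(\e)
\]
is holomorphic at $0$, with value $\Pi_\s(0)S\Pi_\s(0)=T_\s^{-1}\diag(M_\s,0)T_\s$. The other eigenvalues of $F+\e S$ are enclosed by a fixed contour in $\{\operatorname{Re}z\le-\delta\}$. Cauchy's formula on that contour gives \eqref{hur}. The last claim follows from the continuity of eigenvalues and the compactness of $\K_H$.
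\end{proof}

\begin{lemma}\label{lem:abs}
Either $a(\e)$ has a finite limit, or $a(\e)\sim c\,\e^{-q}$ with $c>0$ and $q\in(0,1]$ rational.
\end{lemma}

\begin{proof}
Fix any $\s\in\K$ and write $\e G^\e_\s=F+\e S$. The matrix $F$ is singular because $\ell\ge1$. The sum of those eigenvalues of $F+\e S$ that tend to $0$ is holomorphic in $\e$, hence is $O(\e)$. So $\alpha(G^\e_\s)$ is bounded below, and so is $a(\e)$.

The maximum of $\alpha(G^\e_\s)$ over $\K_H$ converges, by Lemma~\ref{lem:hur}. The maximum over $\K_S$ is a semialgebraic function of $\e$ of size $O(1/\e)$. The claim follows from its expansion in powers of $\e^{1/p}$.
\end{proof}

The remaining three lemmas are proved in the Appendix. In the first two, $\nu$ is any seminorm on the complex vector space $M_d(\C)$. The constants depend neither on $\nu$ nor on the size of the generator, so we will be able to take $\nu(X)=\|R_\s X\|_{Q(\e)}$. The first is a form of Tur\'an's inequality.

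\begin{lemma}\label{lem:turan}
If $G\in M_d(\C)$, $\alpha(G)\le b$, $h>0$ and $t\ge\tau\ge0$, then
\[
e^{-bt}\nu(e^{tG})\le K_d\Big(1+\frac{t-\tau}h\Big)^{d-1}\max_{\tau\le s\le\tau+h}e^{-bs}\nu(e^{sG}).
\]
\end{lemma}

Next let $\Gamma\in M_d(\C)$ be Hurwitz. List its eigenvalues $z_j=-\gamma_j+\ii\omega_j$ with multiplicity, in any order such that $\gamma_1\ge\dots\ge\gamma_d>0$. Define
\begin{equation}\label{Wdef}
V_j=-2\gamma_j(\Gamma+\bar z_jI)^{-1},\qquad W_j=V_j\prod_{i<j}(I-V_i).
\end{equation}
Up to scaling, the $W_j$ are the coefficients of $e^{t\Gamma}$ in the Takenaka--Malmquist basis. Unlike spectral projections, they do not blow up when eigenvalues collide.

\begin{lemma}\label{lem:exp}
For all $t,s,\tau\ge0$ and $1\le j\le d$,
\begin{align}
\nu(e^{t\Gamma})&\le K_d\sum_ie^{-\gamma_it/2}\nu(W_i),\label{up}\\
\nu(W_j)&\le K_d\,e^{2d\gamma_j\tau}\sup_{u\ge\tau}\nu(e^{u\Gamma}),\label{low}\\
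\nu(e^{(t+s)\Gamma}-e^{t\Gamma})&\le K_d\sum_ie^{-\gamma_it/2}
\Big(\max_k|e^{\ii s\omega_k}-1|+e^{2d\gamma_is}-1\Big)\max_{k\ge i}\nu(W_k).\label{rec}
\end{align}
\end{lemma}

The exponential loss in \eqref{low} is too large to be absorbed by the decay in \eqref{up}. In a semialgebraic family, the last lemma turns it into a polynomial loss.

\begin{lemma}\label{lem:poly}
Let $w:(0,\e_0)\times[1,\infty)\to[1,\infty)$ be semialgebraic, nondecreasing in its second variable, and bounded by a fixed power of $1/\e$. There are $\gamma_0\ge1$ and an integer $n\ge0$ such that
\[
w(\e,\gamma)\le K\gamma^nw(\e,\gamma_0)\qquad\text{for all small $\e$ and all }\gamma\ge1 .
\]
\end{lemma}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:p1}

The three cases exclude one another. Lemma~\ref{lem:abs} and Proposition~\ref{prop:Q} below show that the conditions on $a(\e)$ and $\varrho(\A^\e[1,2])$ cover all possibilities.

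\subsection{Proof of item 1}

Suppose that $a(\e)\sim c\,\e^{-q}$. By \eqref{schur}, $\|R_\s e^{tG^\e_\s}\|\le K(1+t/\e)^{d-1}e^{a(\e)t}$. Uniformly for $t\ge\tau$, this gives $t^{-1}\log\|R_\s e^{tG^\e_\s}\|\le a(\e)+K|\log\e|$. Lemma~\ref{lem:formula} yields
\[
a(\e)\le\lambda(\Sigma^\e_{\K,\tau})\le a(\e)+K|\log\e|.
\]

\subsection{Choice of coordinates and proof of item 2}

From now on $a(\e)\to a_0\in\R$. Fix $\mu>a_0+1$ and put $\Gamma^\e_\s=G^\e_\s-\mu I$, so that $\alpha(\Gamma^\e_\s)\le-1$. Lemma~\ref{lem:turan} with $b=-1$ shows that, for every $Q\in\mathrm{GL}(d,\R)$ and $h\in(0,1]$,
\begin{equation}\label{window}
\sup_{\s\in\K,\ t\ge\tau}\|R_\s e^{t\Gamma^\e_\s}\|_Q\le Kh^{1-d}\,\|\A^\e[\tau,\tau+h]\|_Q .
\end{equation}
Here $K$ depends on $\tau$, but not on $Q$ or $h$.

For $\gamma\ge1$ let $\mathcal W^\e(\gamma)$ consist of $0$ and of the real and imaginary parts of the matrices $R_\s W_j$, where $\s\in\K_S$, the matrix $W_j$ is given by \eqref{Wdef} for $\Gamma=\Gamma^\e_\s$ and any admissible order of the eigenvalues, and $\gamma_j\le\gamma$. This family is semialgebraic in $(\e,\gamma)$ and increases with $\gamma$. By \eqref{schur} and by \eqref{low} with $\tau=0$,
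\begin{equation}\label{Wbound}
\|\mathcal W^\e(\gamma)\|\le K\e^{1-d}\qquad\text{for all }\gamma\ge1 .
\end{equation}

\begin{proposition}\label{prop:Q}
There are a rational $r\ge0$ and a semialgebraic map $\e\mapsto Q(\e)\in\mathrm{GL}(d,\R)$ with the following property. For every $\tau>0$ there is $K$ such that, for all small $\e$ and all $h\in(0,1]$,
\begin{align}
\|\A^\e[\tau,\tau+1]\|_{Q(\e)}&\le K\e^{-r},\label{Qup}\\
1+\varrho(\A^\e[\tau,\tau+h])&\ge K^{-1}h^{d-1}\e^{-r}.\label{Qlow}
\end{align}
In particular $1+\varrho(\A^\e[1,2])\asymp\e^{-r}$.
\end{proposition}

\begin{proof}
Call $Q$ \emph{moderate} if $\|Q\|\|Q^{-1}\|\le\e^{-d^2}$.

\emph{Step 1: replacing $\K_H$ by finitely many polynomials.}
For $\s\in\K_H$ let $p_{\s,t}$ be the Taylor polynomial of degree $d^2-1$ at $\e=0$ of $R_\s e^{tH_\s(\e)}\Pi_\s(\e)$. By \eqref{hur},
\begin{equation}\label{taylor}
R_\s e^{tG^\e_\s}=p_{\s,t}(\e)+O(\e^{d^2})\qquad\text{uniformly for }\s\in\K_H,\ t\in[\tau,\tau+1].
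\end{equation}
The $p_{\s,t}$ with $\s\in\K_H$ and $t>0$ span a finite-dimensional real vector space. Fix a basis of it, and let $\mathcal F^\e$ consist of $0$ and the values of the basis polynomials at $\e$.

Since $p_{\s,t}$ is analytic in $t$, the polynomials with $t\in[\tau,\tau+1]$ already span this space. They also form a bounded subset of it. For moderate $Q$, the error in \eqref{taylor} is bounded in the norm $\|\cdot\|_Q$. Hence, uniformly over moderate $Q$,
\begin{equation}\label{Fcomp}
1+\|\mathcal F^\e\|_Q\asymp1+\sup_{\s\in\K_H,\ \tau\le t\le\tau+1}\|R_\s e^{tG^\e_\s}\|_Q ,
\end{equation}
where the supremum is read as $0$ if $\K_H=\emptyset$.

\emph{Step 2: definition of $r$ and $Q$.}
Put
\[
\mathcal V^\e(\gamma)=\mathcal W^\e(\gamma)\cup\mathcal F^\e,\qquad
w(\e,\gamma)=1+\inf_{Q\in\mathrm{GL}(d,\R)}\|\mathcal V^\e(\gamma)\|_Q .
\]
By \eqref{Wbound}, $\|\mathcal V^\e(\gamma)\|\le\e^{-d}$. Lemma~\ref{lem:poly} thus applies to $w$ and provides $\gamma_0$ and $n$. The function $w(\cdot,\gamma_0)\ge1$ is semialgebraic, so there is a rational $r\ge0$ such that
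\begin{equation}\label{rdef}
w(\e,\gamma_0)\asymp\e^{-r},\qquad w(\e,\gamma)\le K\gamma^n\e^{-r}.
\end{equation}
We need a single change of coordinates that serves all $\gamma$. Let $n'=2d^3n$ and
\[
\mathcal V^\e_*=\bigcup_{\gamma\ge1}\gamma^{-n'}\mathcal V^\e(\gamma).
\]
Take a product $X$ of $k\le2d^3$ elements of $\mathcal V^\e_*$, and let $\gamma$ be the largest parameter of its factors. Then
\[
\rho(X)\le\gamma^{-n'}w(\e,\gamma)^k\le(K\e^{-r})^k .
\]
By \eqref{bochi}, $\varrho(\mathcal V^\e_*)\le K\e^{-r}$. Lemma~\ref{lem:john} with $L=\e^{-d}$ gives a moderate $Q$ with $\|\mathcal V^\e_*\|_Q\le K\e^{-r}$. These conditions on $(\e,Q)$ are semialgebraic. We can therefore select a semialgebraic moderate $Q(\e)$ such that
\begin{equation}\label{Vbound}
\|\mathcal V^\e(\gamma)\|_{Q(\e)}\le K\gamma^{n'}\e^{-r}\qquad\text{for all }\gamma\ge1 .
\end{equation}
Neither $r$ nor $Q$ depends on $\tau$.

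\emph{Step 3: the two estimates.}
For $\s\in\K_S$ and $t\ge\tau$, \eqref{up} and \eqref{Vbound} give
\[
\|R_\s e^{t\Gamma^\e_\s}\|_{Q(\e)}\le K\e^{-r}\sum_j\gamma_j^{n'}e^{-\gamma_j\tau/2}\le K\e^{-r}.
\]
For $\s\in\K_H$ use \eqref{Fcomp} and \eqref{Vbound} with $\gamma=1$. This proves \eqref{Qup}.

Now let $\A=\A^\e[\tau,\tau+h]$. By \eqref{schur}, $\|\A\|\le\e^{-d}$. Lemma~\ref{lem:john} gives a moderate $Q'$ with $\|\A\|_{Q'}\le K(1+\varrho(\A))$. By \eqref{window},
\[
\sup_{\s\in\K,\ t\ge\tau}\|R_\s e^{t\Gamma^\e_\s}\|_{Q'}\le Kh^{1-d}(1+\varrho(\A)).
\]
A bound of the same form follows for $\|\mathcal W^\e(\gamma_0)\|_{Q'}$ from \eqref{low}, and for $\|\mathcal F^\e\|_{Q'}$ from \eqref{Fcomp}. Thus $w(\e,\gamma_0)\le Kh^{1-d}(1+\varrho(\A))$, and \eqref{Qlow} follows from \eqref{rdef}.
\end{proof}

Suppose that $r>0$. By \eqref{Qup} and \eqref{window}, $\|R_\s e^{tG^\e_\s}\|_{Q(\e)}\le K\e^{-r}e^{\mu t}$ for all $t\ge\tau$. Hence
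\[
\beta(\N^\e_\tau)\le\frac r\tau|\log\e|+K .
\]
Conversely, take $h=1/|\log\e|$. By \eqref{Qlow}, $\varrho(\A^\e[\tau,\tau+h])\to\infty$, and \eqref{BW} gives
\[
\beta(\N^\e_\tau)\ge\frac{\log\varrho(\A^\e[\tau,\tau+h])}{\tau+h}\ge\frac r\tau|\log\e|-K\log|\log\e| .
\]
Item~2 follows from Lemma~\ref{lem:formula}.

\subsection{Convergence to the reduced model and proof of item 3}

Suppose that $r=0$. The map in Proposition~\ref{prop:Q} is then normalizing. In what follows $Q$ is any normalizing family. By definition, each point of $\bar\N$ is approached along \emph{some} sequence $\e_k\to0$. The main step is to show that it is approached for \emph{all} small $\e$.

\begin{proposition}\label{prop:conv}
The matrices $N^\e_\s(t)$ are uniformly bounded for small $\e$, $\s\in\K$, and $t$ in any compact subset of $(0,\infty)$. Moreover, let $(N_*,t_*)\in\bar\N$ and $\delta>0$. For every small $\e$ there are $\s\in\K$ and $t\in[t_*,t_*+3\delta]$ such that $\|N^\e_\s(t)-N_*\|\le3\delta$.
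\end{proposition}

\begin{proof}
Let $(N^{\e_k}_{\s_k}(t_k),t_k)\to(N_*,t_*)$. Passing to a subsequence, we may assume that all $\s_k$ lie in $\K_H$ or all lie in $\K_S$.

\emph{Step 1: modes in $\K_H$.}
Choose $p$ such that $Q(\eta^p)$ is meromorphic at $\eta=0$. For $\s\in\K_H$ the function
\[
\eta\mapsto Q(\eta^p)R_\s e^{tH_\s(\eta^p)}\Pi_\s(\eta^p)Q(\eta^p)^{-1}
\]
is holomorphic in a fixed punctured disc, with at most a pole at $0$. Its Laurent coefficients are analytic in $t$. For $t\in[1,2]$ it is bounded as $\eta\searrow0$, by \eqref{hur} and because $Q$ is normalizing. The coefficients of negative order thus vanish for $t\in[1,2]$, and hence for all $t$.

By Cauchy's formula the function converges as $\eta\to0$, uniformly for $\s\in\K_H$ and bounded $t$, to a continuous function of $(\s,t)$. Since $Q(\e)^{\pm1}$ grow at most polynomially, \eqref{hur} shows that $N^\e_\s(t)$ has the same limit, uniformly for $\s\in\K_H$ and $t$ in compact subsets of $(0,\infty)$. As $\K_H$ is compact, both assertions follow for these modes. In the remaining steps $\s\in\K_S$.

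\emph{Step 2: bounds for modes in $\K_S$.}
By \eqref{Wbound}, Lemma~\ref{lem:poly} applies to $w(\e,\gamma)=1+\|\mathcal W^\e(\gamma)\|_{Q(\e)}$. For the resulting $\gamma_0$, the function $w(\e,\gamma_0)$ is bounded, by \eqref{low} and \eqref{window} with $\tau=h=1$. Hence there is an integer $n$ such that
\begin{equation}\label{Wpoly}
\|R_\s W_j\|_{Q(\e)}\le K\gamma_j^n .
\end{equation}
By \eqref{up},
\begin{equation}\label{Nbound}
t^ne^{-\mu t}\|N^\e_\s(t)\|\le K\sum_j(\gamma_jt)^ne^{-\gamma_jt/2}\le K\qquad\text{for all }t>0 .
\end{equation}
This proves the first assertion.

\emph{Step 3: uniform recurrence.}
Let $t\in[t_*/2,2t_*]$ and $0\le s\le t_*/(16d)$. Then $e^{2d\gamma s}-1\le2d\gamma s\,e^{\gamma t/4}$ for all $\gamma>0$. So \eqref{rec}, \eqref{Wpoly} and \eqref{Nbound} give
\[
\|N^\e_\s(t+s)-N^\e_\s(t)\|\le K_*\Big(s+\max_j|e^{\ii s\omega_j}-1|\Big),
\]
with $K_*$ independent of $\e,\s,t,s$. Choose $0<h\le\min\{\delta,t_*/(16d)\}$ and a positive integer $l$ such that $K_*(h+2\pi/l)\le\delta$. Put $\kappa=h/l^d$.

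Cover $(\R/2\pi\mathbb Z)^d$ by $l^d$ closed cubes of side $2\pi/l$. Under $s\mapsto(s\omega_1,\dots,s\omega_d)$, one of them has a preimage $E\subset[0,h]$ of measure at least $\kappa$. For $s\in E-\min E$ we have $|e^{\ii s\omega_j}-1|\le2\pi/l$ for every $j$. Consequently
\begin{equation}\label{bohr}
\operatorname{meas}\{s\in[0,\delta]\mid\|N^\e_\s(t+s)-N^\e_\s(t)\|\le\delta\}\ge\kappa,
\end{equation}
and $\kappa$ does not depend on $\e$, $\s$ or $t$.

\emph{Step 4: from a sequence to all small $\e$.}
Consider the compact set $\mathcal B$ and its open neighborhood $\mathcal U$ given by
\begin{align*}
\mathcal B&=\{(N,t)\mid\|N-N_*\|\le2\delta,\ t_*+\kappa/4\le t\le t_*+2\delta\},\\
\mathcal U&=\{(N,t)\mid\|N-N_*\|<3\delta,\ t_*<t<t_*+3\delta\}.
\end{align*}
For large $k$ we have $|t_k-t_*|\le\kappa/4$ and $\|N^{\e_k}_{\s_k}(t_k)-N_*\|\le\delta$. Apply \eqref{bohr} at $t=t_k$ and discard the values $s<\kappa/2$. We find that $(N^{\e_k}_{\s_k}(t),t)\in\mathcal B$ on a set of times of measure at least $\kappa/2$.

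The map $\chi(N,t)=(t^ne^{-\mu t}N,e^{-t})$ is a homeomorphism from $M_d(\R)\times(0,\infty)$ onto $M_d(\R)\times(0,1)$. By \eqref{Nbound}, all points $\chi(N^\e_\s(t),t)$ lie in a fixed compact set $\mathcal C$. For a continuous function $\psi$ on $M_d(\R)\times\R$ put
\[
\mathcal I_\psi(\e,\s)=\int_0^\infty\psi\big(\chi(N^\e_\s(t),t)\big)\,e^{-t}\,dt .
\]
Take $\psi\ge0$ equal to $1$ on $\chi(\mathcal B)$ and to $0$ outside $\chi(\mathcal U)$. With $\zeta=\frac\kappa6e^{-t_*-2\delta}$ we get $\mathcal I_\psi(\e_k,\s_k)\ge3\zeta$ for large $k$. Choose a polynomial $\Theta$ with $|\Theta-\psi|<\zeta$ on $\mathcal C$. Then $|\mathcal I_\Theta-\mathcal I_\psi|<\zeta$.

The function $\mathcal I_\Theta$ is semialgebraic in $(\e,\s)$. Indeed, it is a finite linear combination, with coefficients polynomial in the entries of $Q(\e)^{\pm1}$ and $R_\s$, of entries of the matrices
\[
\int_0^\infty t^{nj}e^{-bt}\big(e^{t\Gamma^\e_\s}\big)^{\otimes j}dt=(nj)!\,\big(bI-\Gamma^{[j]}\big)^{-nj-1}.
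\]
Here $j\ge0$ and $b\ge1$ are integers, and $\Gamma^{[j]}$ is the $j$-fold Kronecker sum of $\Gamma^\e_\s$.

The set of $\e$ for which $\mathcal I_\Theta(\e,\s)>2\zeta$ for some $\s\in\K_S$ is therefore semialgebraic. It contains $\e_k$ for large $k$, so it contains all small $\e$. For such a pair $(\e,\s)$ we have $\mathcal I_\psi(\e,\s)>0$. Hence $(N^\e_\s(t),t)\in\mathcal U$ for some $t$.
\end{proof}

We now prove \eqref{limit}. By Proposition~\ref{prop:conv}, any finite list of elements of $\bar\N_\tau$ can be approximated, for all small $\e$, by pairs $(N^\e_\s(t),t)$ with $t\ge\tau$. The spectral radius is continuous and invariant under conjugation, so $\liminf_\e\beta(\N^\e_\tau)\ge\beta(\bar\N_\tau)$. By Lemma~\ref{lem:formula},
\[
\liminf_{\e\searrow0}\lambda(\Sigma^\e_{\K,\tau})\ge\bar\lambda_\tau .
\]

For every $b>a_0$, Lemma~\ref{lem:turan} and Proposition~\ref{prop:conv} give
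\begin{equation}\label{tail}
\|N^\e_\s(t)\|\le K(1+t)^{d-1}e^{bt},\qquad\s\in\K,\ t\ge\tau .
\end{equation}
The same bound passes to $\bar\N_\tau$, which shows that $\bar\lambda_\tau$ is finite. Fix $b'>\bar\lambda_\tau$ and take $b\in(a_0,b')$. The set
\[
\bar\A=\{e^{-b't}N\mid(N,t)\in\bar\N_\tau\}
\]
is bounded, and $\varrho(\bar\A)\le e^{-(b'-\bar\lambda_\tau)\tau}<1$ by \eqref{BW}. Choose a norm on $\R^d$ for which $\bar\A$ has operator norm less than $1$.

For small $\e$, all matrices $e^{-b't}N^\e_\s(t)$ with $t\ge\tau$ then have operator norm at most $1$. Otherwise there would be counterexamples with $\e\to0$. Their times would be bounded by \eqref{tail}, and a subsequence would converge to an element of $\bar\A$ of norm at least $1$. Thus $\beta(\N^\e_\tau)\le b'$ and $a(\e)\le b'$ for small $\e$. Lemma~\ref{lem:formula} and the limit $b'\searrow\bar\lambda_\tau$ complete the proof of Theorem~\ref{thm:main}.\qed

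\section{Proof of Theorem~\ref{thm:sharp}}\label{sec:p2}

\subsection{Proof of item 1}

Take $\ell=1$, $P=I_3$, $R=0$ and the modes
\[
\dot x=y_1-y_2,\qquad\e\dot y_1=u^2(x-y_1),\qquad\e\dot y_2=u^2(y_1-y_2),
\]
with $u\in\{0\}\cup\{2^{-k}\mid k\ge0\}$. The matrix $D$ is Hurwitz unless $u=0$. With $v=u/\sqrt\e$, the characteristic polynomial of $G^\e_\s$ is $z\big((z+v^2)^2-v^2\big)$. Its roots are $0$ and $\pm v-v^2$, so $a(\e)=m(\e)$. Since $R=0$, we have $\beta(\N^\e_\tau)=-\infty$, and Lemma~\ref{lem:formula} gives the claim.\qed

\subsection{Proof of item 2}

Let $X=(x,y,z)\in(\R^2)^3$, $c=\frac6{25}$ and $J=\left(\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right)$. Both modes have $\ell=2$ and
\[
PX=(x+Jy-z,\ y,\ z),\qquad\Lambda X=(-cx+J^{\top}y,\ -y,\ -z),
\]
so $D=-I_4$. Their jumps are
\[
R_1X=(x,x,x),\qquad R_2X=(x,y/2,z/4).
\]
Neither jump increases $\max\{|x|,|y|,|z|\}$, so their products are bounded. The common flow is
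\[
\dot x=-cx+\e^{-1}\big((J+\e J^\top)y-z\big),\qquad\e\dot y=-y,\qquad\e\dot z=-z .
\]

Fix a small $\e$ and write $x,y,z$ in a basis of eigenvectors of $J+\e J^\top$. The system splits into two systems with scalar $x,y,z$, in which $J+\e J^\top$ is replaced by $\pm\sqrt\e$. Suppose that a jump $R_1$ has just occurred at time $0$. Let $u(t)=2^{-k}$, where $k$ is the number of jumps $R_2$ in $(0,t]$. Until the next jump $R_1$ we have $y(t)=u(t)e^{-t/\e}x(0)$, $z(t)=u(t)^2e^{-t/\e}x(0)$ and
\begin{equation}\label{mult}
x(t)=e^{-ct}\left(1+\int_0^te^{(c-1/\e)s}\,\frac{\pm\sqrt\e\,u(s)-u(s)^2}{\e}\,ds\right)x(0).
\end{equation}
The expression in parentheses is at most $1+m(\e)t$. It is at least $1-\frac{1+\sqrt\e}{1-c\e}\ge-1$. So all three components are bounded in modulus by $e^{(m(\e)-c)t}|x(0)|$. Before the first jump $R_1$ of a signal, variation of constants gives $|X(t)|\le Ke^{-ct}|X(0)|$. Since $x$ never jumps, these estimates can be concatenated, and $e^{-(m(\e)-c)t}\|\Phi(t)\|$ is bounded over all times and signals.

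Conversely, let $k$ attain the maximum in $m(\e)$. Take a $t$-periodic signal with $k$ jumps $R_2$ in $(0,t^2)$ and one jump $R_1$ at time $t$. By \eqref{mult} with the plus sign, each period multiplies $x$ by $e^{-ct}(1+m(\e)t+o(t))$, as $t\to0$ with $\e$ fixed. Hence $\lambda(\Sigma^\e_{\K,0})=m(\e)-c$.

The same two arguments show that the system is ES if $m(\e)<c$ and EU if $m(\e)>c$. Both cases occur for arbitrarily small $\e$, because $\frac29<c<\frac14$.\qed

\section{Applications}\label{sec:app}

\subsection{Finitely many modes}

Let $\K$ be finite, suppose that case~3 of Theorem~\ref{thm:main} holds, and let $Q$ be normalizing. Fix $\s\in\K$. For a suitable $p$, both $Q$ and the eigenvalues of $G^\e_\s$ are meromorphic in $\eta=\e^{1/p}$.

Since $a(\e)$ is bounded, there are two kinds of eigenvalues. Those of the first kind have a real part tending to $-\infty$ like a negative power of $\e$. The others have the form $\ii\phi(\e)+O(1)$, where $\phi$ is a real polynomial in $1/\eta$ without constant term. Let $\phi_1,\dots,\phi_l$ be the distinct polynomials that arise. Let $\Pi_j^\e$ be the total spectral projection of the eigenvalues belonging to $\phi_j$. The resonances among the $\phi_j$ define the torus
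\[
\mathbb T_\s=\Big\{\theta\in\C^l\ \Big|\ |\theta_j|=1,\ \text{and }\prod_j\theta_j^{k_j}=1\text{ whenever }k\in\mathbb Z^l\text{ and }\sum_jk_j\phi_j\equiv0\Big\}.
\]

\begin{proposition}
In this setting the matrices $X_j(t,\eta)=e^{-\ii t\phi_j(\e)}Q(\e)R_\s e^{tG^\e_\s}\Pi^\e_jQ(\e)^{-1}$ have limits $N_{\s,j}(t)$ as $\e\searrow0$, and
\[
\bar\N=\Big\{\Big(\sum_j\theta_jN_{\s,j}(t),\,t\Big)\ \Big|\ \s\in\K,\ \theta\in\mathbb T_\s,\ t>0\Big\}.
\]
\end{proposition}

\begin{proof}
The projections $\Pi_j^\e$ are meromorphic in $\eta$. So is $Y_j=(G^\e_\s-\ii\phi_jI)\Pi^\e_j$, and its characteristic polynomial is holomorphic in $\eta$. By the Cayley--Hamilton theorem, $e^{tY_j}$ is a polynomial in $Y_j$ of degree less than $d$, with coefficients holomorphic in $(t,\eta)$. There is thus a least integer $n\ge0$ such that all the functions $\eta^nX_j$ are holomorphic at $\eta=0$. By \eqref{schur} the eigenvalues of the first kind contribute an exponentially small term, so
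\begin{equation}\label{phases}
N^\e_\s(t)=\sum_je^{\ii t\phi_j(\e)}X_j(t,\eta)+o(1),
\end{equation}
locally uniformly in $t>0$.

The vector $(e^{\ii t\phi_j(\e)})_j$ lies in $\mathbb T_\s$. Each integer combination of the $\phi_j$ is identically zero or tends to infinity in modulus. By Weyl's criterion, this vector becomes equidistributed in $\mathbb T_\s$ as $\e\searrow0$, when $t$ runs over any fixed interval. Hence every $(\theta,t)$ is a limit of pairs $((e^{\ii t_\e\phi_j(\e)})_j,t_\e)$.

Suppose that $n>0$, and let $L_j(t)$ be the value of $\eta^nX_j$ at $\eta=0$. Multiplying \eqref{phases} by $\eta^n$ gives $\sum_j\theta_jL_j(t)=0$ on $\mathbb T_\s\times(1,2)$. The coordinates $\theta_j$ are distinct characters of $\mathbb T_\s$, so they are linearly independent. Thus all $L_j$ vanish identically, which contradicts the minimality of $n$. So $n=0$, and the formula follows from \eqref{phases}.
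\end{proof}

\subsection{Two planar examples}

Case~1 of Theorem~\ref{thm:main} occurs for the single mode $\dot x=y$, $\e\dot y=x$, with $q=\frac12$. The following examples, both without jumps, realize the other two cases.

\emph{A finite limit with singular fast matrices.} Consider the modes
\begin{equation}\label{osc}
\dot x=-2bx+y,\qquad\e\dot y=-u^2x,\qquad u\in[u_1,u_2],
\end{equation}
with $b>0$ and $0<u_1<u_2$. Here $D=0$, so the Tikhonov system is undefined. With $\omega=(u^2/\e-b^2)^{1/2}$ we have
\begin{equation}\label{oscflow}
e^{tG^\e_\s}=e^{-bt}\Big(\cos(\omega t)I+\frac{\sin(\omega t)}\omega(G^\e_\s+bI)\Big),
\end{equation}
which reaches size $\e^{-1/2}$. The family $Q(\e)=\diag(1,\sqrt\e)$ is normalizing, $a_0=-b$, and $\bar\N$ consists of the pairs
\[
\left(e^{-bt}\begin{pmatrix}\cos\vartheta&u^{-1}\sin\vartheta\\-u\sin\vartheta&\cos\vartheta\end{pmatrix},\ t\right),\qquad u\in[u_1,u_2],\ \vartheta\in\R,\ t>0 .
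\]
For the norm $(u_1u_2x^2+y^2)^{1/2}$, the matrix multiplying $e^{-bt}$ has operator norm at most $\sqrt{u_2/u_1}$. For $\vartheta=\pi/2$, the product of the two matrices with $u=u_1$ and $u=u_2$ has spectral radius $u_2/u_1$. Therefore
\[
\lim_{\e\searrow0}\lambda(\Sigma^\e_{\K,\tau})=-b+\frac1{2\tau}\log\frac{u_2}{u_1}.
\]
For small $\e$ the system is ES if $\tau>\frac1{2b}\log(u_2/u_1)$, and EU if $\tau$ is below this value.

\emph{Logarithmic blow-up.} In the complementary case of \cite{HCDMS}, the slow and fast variables exchange roles. Take
\[
\left\{\begin{aligned}\dot x&=-x+y,\\ \e\dot y&=-x,\end{aligned}\right.\qquad\qquad
\left\{\begin{aligned}\e\dot x&=-x+y,\\ \dot y&=-x,\end{aligned}\right.
\]
with generators $G^\e_1$ and $G^\e_2$. The first mode is \eqref{osc} with $b=\frac12$ and $u=1$. For the second, Lemma~\ref{lem:hur} gives $e^{tG^\e_2}=e^{-t}\left(\begin{smallmatrix}0&1\\0&1\end{smallmatrix}\right)+O(\e)$ on $[1,2]$. Each mode is stable, and $a_0=-\frac12$.

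With $Q=\diag(1,\e^{1/4})$ we get $\|\A^\e[1,2]\|_Q\le K\e^{-1/4}$. On the other hand, choose $s\in[1,2]$ with $\sin(\omega s)=1$. By \eqref{oscflow}, $|\operatorname{tr}(e^{G^\e_2}e^{sG^\e_1})|\asymp\e^{-1/2}$. Hence $r=\frac14$ and
\[
\lambda(\Sigma^\e_{\K,\tau})=\frac{|\log\e|}{4\tau}+O(\log|\log\e|).
\]
No fixed dwell time stabilizes this system for all small $\e$.

\section{Conclusion}

With a fixed positive dwell time, the maximal Lyapunov exponent has a limit in $\R\cup\{+\infty\}$ for every set of modes satisfying the tameness assumption, and in particular for every finite set. The limit is given by a reduced model when it is finite, and the rate of blow-up is determined when it is not. As in the Hurwitz case, a zero limit does not decide stability. Without dwell time we obtain a lower bound but no characterization, and we show that the limit can then fail to exist even for two modes with Hurwitz fast matrices.

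\section{Appendix: proofs of the technical lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:john}]
Some norm on $\R^d$ gives $\A$ operator norm at most $1+\varrho(\A)$. By John's theorem this norm is within a factor $\sqrt d$ of an ellipsoidal one. So $\|\A\|_{Q_0}\le\sqrt d(1+\varrho(\A))$ for some $Q_0$. After a singular value decomposition and an orthogonal change of basis, we may assume that $Q_0=\diag(s_1,\dots,s_d)$ with $s_1\ge\dots\ge s_d>0$.

Let $Q=\diag(s_1',\dots,s_d')$, where $s_d'=1$ and $s_i'/s_{i+1}'=\min\{s_i/s_{i+1},L\}$. Then $\|Q\|\|Q^{-1}\|\le L^{d-1}$. For all $i,j$, either $s_i'/s_j'\le s_i/s_j$ or $s_i'/s_j'\le1/L$. Hence, for $X\in\A$, every entry of $QXQ^{-1}$ has modulus at most $\sqrt d(1+\varrho(\A))$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:turan}]
We may assume that $b=0$ and $t>\tau$. Let $n=\lceil d(t-\tau)/h\rceil$ and $U=e^{(t-\tau)G/n}$. The eigenvalues $u_i$ of $U$ lie in the closed unit disc. Newton interpolation and the Cayley--Hamilton theorem give
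\[
U^n=\sum_{j=0}^{d-1}c_j\prod_{i=1}^j(U-u_iI),
\]
where $c_j$ is the complete symmetric polynomial of degree $n-j$ in $u_1,\dots,u_{j+1}$ (zero if $j>n$). Thus $|c_j|\le\binom nj$. Expanding, we get $U^n=\sum_{k<d}c_k'U^k$ with $\sum_k|c_k'|\le K_dn^{d-1}$. Multiply by $e^{\tau G}$ and apply $\nu$. The times $\tau+k(t-\tau)/n$ with $0\le k<d$ all lie in $[\tau,\tau+h]$, which gives the result.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exp}]
We have $I-V_j=(\Gamma-z_jI)(\Gamma+\bar z_jI)^{-1}$, so $\prod_{j\le d}(I-V_j)=0$. By telescoping, $\sum_{i>j}W_i=\prod_{i\le j}(I-V_i)$ for $0\le j\le d$. Since $(\Gamma-z_jI)V_j=-2\gamma_j(I-V_j)$, it follows that
\[
\sum_jW_j=I,\qquad\Gamma W_j=z_jW_j-2\gamma_j\sum_{i>j}W_i .
\]
Let $Z$ be the upper triangular matrix with $Z_{jj}=z_j$ and $Z_{ji}=-2\gamma_j$ for $i>j$. Then
\begin{equation}\label{tri}
e^{s\Gamma}W_j=\sum_{i\ge j}(e^{sZ})_{ji}W_i,\qquad s\in\R .
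\end{equation}
The coefficients in \eqref{tri} are entries of $e^{sZ_j}$, where $Z_j$ is the block of $Z$ with indices $j,\dots,d$. Let $\Omega_j=\diag(\omega_j,\dots,\omega_d)$. By the ordering of the eigenvalues, $\|Z_j-\ii\Omega_j\|\le2d\gamma_j$. As $e^{\ii s\Omega_j}$ is unitary, variation of constants gives
\begin{equation}\label{dyson}
\|e^{sZ_j}-e^{\ii s\Omega_j}\|\le e^{2d\gamma_j|s|}-1 .
\end{equation}

Summing \eqref{tri} over $j$ yields $e^{t\Gamma}=\sum_if_i(t)W_i$, where
\[
f_i'=z_if_i-2\sum_{j<i}\gamma_jf_j,\qquad f_i(0)=1 .
\]
Put $\theta_i=1-\frac i{2d}\in[\frac12,1)$. We show by induction on $i$ that $|f_i(t)|\le c_ie^{-\theta_i\gamma_it}$ for $t\ge0$, with $c_i=1+4d\sum_{j<i}c_j$. For $j<i$ we have $\theta_j\gamma_j-\theta_i\gamma_i\ge\gamma_j/(2d)$. Therefore
\[
e^{\theta_i\gamma_it}|f_i(t)|\le1+2\sum_{j<i}c_j\gamma_j\int_0^te^{(\theta_i\gamma_i-\theta_j\gamma_j)s}\,ds\le c_i .
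\]
Thus $|f_i(t)|\le K_de^{-\gamma_it/2}$, which proves \eqref{up}. Inequality \eqref{rec} follows from this bound, from \eqref{tri} and \eqref{dyson}, and from the identity
\[
e^{(t+s)\Gamma}-e^{t\Gamma}=\sum_if_i(t)(e^{s\Gamma}-I)W_i .
\]

Finally, $V_j=2\gamma_j\int_0^\infty e^{\bar z_js}e^{s\Gamma}ds$ is the integral of $e^{s\Gamma}$ against a complex measure on $[0,\infty)$ of total variation $2$. By convolution, $W_i$ is such an integral with total variation at most $2\cdot3^{i-1}$. Hence $\nu(e^{\tau\Gamma}W_i)\le K_d\sup_{u\ge\tau}\nu(e^{u\Gamma})$. By \eqref{tri},
\[
W_j=\sum_{i\ge j}(e^{-\tau Z})_{ji}\,e^{\tau\Gamma}W_i ,
\]
and by \eqref{dyson} the coefficients have modulus at most $e^{2d\gamma_j\tau}$. This proves \eqref{low}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:poly}]
There are polynomials $p_j(\e,\gamma)$, not all zero, with $\sum_jp_jw^j=0$. There is also a nonzero polynomial $p_*(\e,\gamma)$ outside whose zero set $w$ is continuous.

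Any nonzero polynomial can be written as $\e^k(g(\gamma)+\e\tilde g(\e,\gamma))$ with $g\ne0$. If $\gamma_0$ is large and $c>0$ is small, its modulus is $\asymp\e^k\gamma^{\deg g}$ on the region
\[
\gamma_0\le\gamma\le\e^{-c},\qquad\e\text{ small}.
\]
Choose $\gamma_0$ and $c$ so that this holds for $p_*$ and for all nonzero $p_j$. Then $w$ is continuous on the region.

At each point of the region, the two largest terms of $\sum_jp_jw^j$ have comparable moduli. Hence there are a finite set $E\subset\mathbb Q$ and $b\ge0$ such that each point satisfies
\begin{equation}\label{newton}
K^{-1}\gamma^{-b}\e^{-q}\le w(\e,\gamma)\le K\gamma^b\e^{-q}
\end{equation}
for some $q\in E$. Decrease $c$ so that $2bc$ is smaller than the distance between any two distinct elements of $E$. For small $\e$, the intervals $[K^{-1}\e^{-q+bc},K\e^{-q-bc}]$ with $q\in E$ are then disjoint. By continuity, for fixed $\e$ the same $q$ serves on the whole segment $\gamma_0\le\gamma\le\e^{-c}$.

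Comparing \eqref{newton} at $\gamma$ and at $\gamma_0$ gives $w(\e,\gamma)\le K\gamma^bw(\e,\gamma_0)$ on this segment. For $\gamma\le\gamma_0$ the claim follows from monotonicity. For $\gamma\ge\e^{-c}$ it follows because $w$ is bounded by a power of $1/\e\le\gamma^{1/c}$, while $w(\e,\gamma_0)\ge1$.
\end{proof}

\end{document}
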